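# When Are Copeland Dueling Bandits Scalable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two kinds of regret bound are known for the $K$-armed Copeland dueling bandit problem. The bound for CCB depends on a gap $\Delta$ that ignores irrelevant near-ties, but has an additive term of order $K^2$. The bound for SCB has no such term, but depends on the smallest gap $\Delta_{\min}$ in the whole preference matrix. Zoghi, Karnin, Whiteson and de Rijke asked whether one algorithm can have both benefits. We show that the answer depends on the number $C$ of Copeland winners and the number $L$ of losses of each. For bounded $L$, the optimal regret is $\Theta(K\ln T/\Delta^2)$ if $C\ge L$, and
$$\Theta\left(\frac{K\ln T}{\Delta^2}+\min\left\{\frac{K^2}{\Delta^2},\frac{K\ln T}{\Delta_{\min}^2}\right\}\right)$$
if $C<L$. Thus quadratic regret is unavoidable even when a single winner loses only twice. One algorithm, **Sweep, Poll and Search (SPS)**, attains both rates without knowing any parameter of the matrix. We determine the additive cost up to a universal constant even for growing $L$, and show that it disappears when $\Delta$ is known.

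## 1 Introduction

In the *dueling bandit problem* [2], a learner repeatedly compares two of $K$ arms and observes a noisy preference. The model suits applications such as ranker evaluation, where users can say which of two systems is better but cannot score either. Such preferences may be cyclic, so there may be no *Condorcet winner*, i.e., no arm that beats all others. There is always a *Copeland winner*, an arm with the fewest losses.

Zoghi et al. [1] proposed two algorithms for this setting. Suppose there are $C$ Copeland winners with $L$ losses each, and that both numbers are bounded. Copeland Confidence Bound (CCB) has regret $\mathcal O((K^2+K\ln T)/\Delta^2)$, up to logarithms in the additive term. Here $\Delta$ involves only the comparisons needed to separate the winners from the other arms. Scalable Copeland Bandits (SCB) has regret $\mathcal O(K\ln K\ln T/\Delta_{\min}^2)$, where $\Delta_{\min}$ is the smallest gap between any two arms.

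Both weaknesses are serious. The term $K^2$ dominates until $T$ is exponential in $K$, while $\Delta^2/\Delta_{\min}^2$ exceeds 1,400 on the ranker data of [1]. The first open question in [1] is how to combine the scalability of SCB with the gap dependence of CCB.

There are reasons to expect that this can be done. It has been done under the Condorcet assumption [6]. Without noise, $\mathcal O(K(L+1))$ comparisons suffice to find a Copeland winner [10]. Moreover, we show that regret $\mathcal O(K(L+1)\ln T/\Delta^2)$ is achievable when $\Delta$ is known, and in ordinary bandit problems one can adapt to an unknown gap.

Nevertheless, it can be done if and only if $C\ge L$. To trust an arm with $L$ losses, the learner must show that every rival has at least $L$ losses. The winners are cheap to find, and they inflict $C$ losses on almost every rival. If $C<L$, the remaining losses must come from non-winners. Those losses may be plentiful but nearly tied, or decisive but hidden among $K$ opponents. The learner must pay for one kind or the other, separately for every rival.

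Our main contributions are as follows:

1. We propose an algorithm, SPS, whose regret is $\mathcal O(K(L+1)\ln T/\Delta^2)$ plus an explicit search cost for each arm beaten by fewer than $L$ winners (Theorem 8).
2. We prove that this search cost is necessary up to a universal constant, for every pattern of wins and losses of the winners with $L+1\le K/100$ (Theorem 10).
3. We deduce the dichotomy between $C\ge L$ and $C<L$ (Corollary 12), and show that the search cost is entirely the price of not knowing $\Delta$ (Proposition 13).

## 2 Problem Setting

The arms are $1,\dots,K$. At each time-step the learner compares two arms $i$ and $j$, possibly equal, and $i$ is preferred with unknown probability $p_{ij}=1-p_{ji}$, independently of the past. We write $\mathbf P=[p_{ij}]$ and say that $i$ *beats* $j$ if $p_{ij}>1/2$. As in [1], we assume that $p_{ij}\ne1/2$ for $i\ne j$.

Let $L_i$ be the number of arms that beat $i$, and let $L=\min_iL_i$, which is denoted $L_C$ in [1]. The *winners* form the set $W=\{i:L_i=L\}$, and $C=|W|$. We assume $C<K$, since otherwise there is no regret.

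**Definition 1.** The **regret** of comparing $i$ and $j$ is $(L_i+L_j-2L)/(K-1)$. The total regret of the first $T$ time-steps is $R_T$.

This is the regret of [1]. It is at most 2 per time-step, and comparisons within $W$ are free.

## 3 Related Work

For the Copeland setting, Komiyama et al. [3] determined the optimal coefficient of $\ln T$ for a fixed matrix as $T\to\infty$. Their algorithms begin by comparing all pairs, and their remainder is an unquantified $o(\ln T)$. Double Thompson Sampling [4] has regret $\mathcal O(K\ln T+K^2\ln\ln T)$ under an additional assumption. Neither result says whether the quadratic term is needed. Quadratic lower bounds for identification are known when $L$ is of order $K$ [10, 11], but then SCB's bound is quadratic too. Ours holds for $L=2$.

Under the Condorcet assumption, MergeRUCB [5] removes the quadratic term at the price of depending on $\Delta_{\min}$. Saha and Gaillard [6] remove it while depending only on the gaps of the winner.

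The distinction between finding informative comparisons and verifying them appears in Karnin [7], and for general decision problems in Wagenmaker and Foster [9]. The closest work to ours is that of Saad et al. [8], who characterize this trade-off for Condorcet winner identification. There, the learner can always fall back on comparisons with the winner, at a cost nearly linear in $K$. We show exactly when that fallback fails for Copeland winners.

Several of our tools are borrowed. Testing an optimistic candidate, scoring an arm against random opponents, and Lemma 14 come from [1]. Doubling a threshold on the number of losses comes from Beretta et al. [10]. Our search routine is a form of halving [12, 13], and [8] also combines halving with a test against typical opponents. Our lower bound reverses pairs as in [3]. Its factor $\ln(1+d_i)$ is analogous to the logarithm in the noisy query complexity of threshold functions [14].

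## 4 Method

SPS takes only $K$ and the horizon $T\ge2$ as input. Let $\Lambda=\lceil2000\ln T\rceil$.

### 4.1 Requests and Subroutines

A pair of distinct arms becomes *resolved* as soon as one of them has won more than $N/2+\sqrt{\Lambda N}$ of their $N$ comparisons. That arm is then *certified* to beat the other. A *request* for an unresolved pair performs one comparison and returns its outcome. A request for a resolved pair returns the certified arm and uses no time-step.

SPS keeps two lower bounds on $L_i$. The first is the number $k_i$ of arms certified to beat $i$. The second, $y_i$, starts at 0 and is raised by random sampling. Given the current threshold $\theta$, the *awake* arms are
$$A=\{i:\max(k_i,y_i)<\theta\}.$$
This set is updated after every request. Three subroutines raise the lower bounds.

Sweep looks for arms that beat many awake arms. An arm is tried for as long as its successes pay for its failures.

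> **Algorithm 1: Sweep$(n)$**
>
> For $j=1,\dots,K$:
> 1. List the awake arms other than $j$ in uniformly random order.
> 2. For each $i$ on the list, request $(i,j)$ $n$ times. Count a *hit* if $j$ is now certified to beat $i$, and a *miss* otherwise. Abandon $j$ as soon as its misses exceed its hits by more than $12\theta$.

Poll shows that an arm has many losses without having to certify any one of them.

> **Algorithm 2: Poll$(S)$**
>
> Draw $i$ uniformly from $S$. For $n=1,2,4,\dots$:
> 1. Draw $\Lambda$ opponents uniformly from $S\setminus\{i\}$ with replacement, and request each against $i$ $n$ times. A draw is *high* if the opponent wins more than $n/2+2\sqrt n$ times, and *low* if it wins fewer than $n/2-2\sqrt n$ times.
> 2. If at least $\Lambda/10$ draws are high, set $y_i\gets\max\{y_i,(|S|-1)/20\}$ and return.
> 3. If at least $4\Lambda/5$ draws are low, return.

Search looks for a few decisive losses of one arm, using a budget $b$.

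> **Algorithm 3: Search$(i,b)$**
>
> 1. Let $S$ be the set of arms whose pair with $i$ is unresolved, and let $r=1$.
> 2. While $|S|>8\theta$: request each $j\in S$ against $i$ $\lfloor b/K\rfloor r^5$ times, keep the $\lceil|S|/2\rceil$ arms that won most often in this round, and increase $r$ by 1.
> 3. Request each remaining $j\in S$ against $i$ $\lfloor b/|S|\rfloor$ times.

### 4.2 Sweep, Poll and Search (SPS)

A *leader* is an awake arm with the smallest $k_i$ among awake arms. A *contender* is an awake arm that is certified to beat all but at most $12\theta$ of the other awake arms. To *audit* an arm is to compare it once with its least-compared unresolved opponent, or with itself if it has none.

> **Algorithm 4: Sweep, Poll and Search**
>
> For $\theta=1,2,4,\dots$, run a *phase*, which is cut off the moment $A$ becomes empty. Within a phase, for $B=1,2,4,\dots$, run a *stage* with budget $B$:
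> 1. Call Sweep$(\lfloor B/(K\theta)\rfloor)$.
> 2. While $|A|\ge2$, call Poll on the current set $A$. Cut this step off after $B$ requests.
> 3. While $|A|\ge200\theta$, call Poll on the smallest set of the form $\{i\in A:k_i\le v\}$ with at least $200\theta$ arms. Cut this step off after $B$ requests.
> 4. For $b=1,2,4,\dots$ and $i=1,\dots,K$, call Search$(i,b)$ if $i$ is awake.
> 5. Set every $b_i\gets1$ and repeat: if some leader is a contender, audit it; otherwise choose a leader $i$, call Search$(i,b_i)$, and double $b_i$.
>
> Each of Steps 4 and 5 ends when its next call would bring the sum of its search budgets above $B$.

Steps 2 and 4 matter while $\theta$ is much smaller than $L$, and Steps 3 and 5 matter afterwards. Audits do not count against the budget. This lets SPS spend arbitrarily long on near-ties between winners, which cost nothing, without exploring elsewhere in the meantime.

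## 5 Theoretical Results

We first define the quantities that appear in our bounds. Items 1 and 2 are those of [1].

**Definition 2.**

1. The *gap* of a pair is $\Delta_{ij}=|p_{ij}-1/2|$, and $\Delta_{\min}=\min_{i\ne j}\Delta_{ij}$.
2. $\Delta$ is the largest number such that every pair of a winner and a non-winner has gap at least $\Delta$, and every non-winner has at least $L+1$ losses with gap at least $\Delta$.
3. The *deficit* of a non-winner $i$ is $d_i=\max\{0,\,L-|\{w\in W:w\text{ beats }i\}|\}$.
4. The *search cost* $\Psi$ and the total cost $\Phi$ are
$$\Psi=\sum_{i\notin W}\min\left\{\frac{K\ln(1+d_i)}{\Delta^2},\frac{\ln T}{\Delta_{\min}^2}\right\},\qquad \Phi=\frac{K(L+1)\ln T}{\Delta^2}+\Psi .$$

Unless $L$ is said to be bounded, $\mathcal O$, $\Omega$ and $\lesssim$ hide only universal constants. We often use the bound $C\le2L+1$, which follows from Lemma 14.

### 5.1 The Regret of SPS

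We show that SPS has regret $\mathcal O(\Phi)$. This is trivial if $T<K$, so assume $T\ge K$. An *error* occurs in any of the following cases:

- After some number $N$ of comparisons of a pair $(i,j)$, the number of wins of $i$ differs from $Np_{ij}$ by more than $\sqrt{\Lambda N}$.
- A poll returns in Line 2 although $i$ loses to fewer than $(|S|-1)/20$ arms of $S$.
- A poll returns in Line 3 although $i$ loses to more than $(|S|-1)/4$ arms of $S$.
- A poll completes a round with $n\ge25/\Delta_{\min}^2$ without returning.

**Lemma 3.** *The probability of an error is $\mathcal O(1/T)$. Before the first error, the following hold:*

1. *All certificates are correct and $k_i,y_i\le L_i$. Hence $\theta\le\max\{1,2L\}$, and there are at most $L+1$ phases.*
2. *An unresolved pair with gap $g$ has been compared at most $4\Lambda/g^2$ times.*
3. *A poll makes fewer than $x:=100\Lambda/\Delta_{\min}^2$ requests.*

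From now on we stop the run at the first error or at time $T$. When we say that a subroutine achieves something with probability $1-\delta$, we mean that, given the past, it runs to completion without achieving it with probability at most $\delta$. A phase is *early* if $4\theta\le L$, and *late* otherwise.

**Lemma 4.** *Sweep$(n)$ makes at most $15K\theta n$ requests. If $n>4\Lambda/\Delta^2$, the following hold afterwards:*

1. *In a late phase, every awake winner is a contender and every awake non-winner has $k_i\ge L-d_i$.*
2. *In an early phase, with probability $9/10$, either $|A|<1000L$ or every awake non-winner has $d_i>L/2$.*

**Lemma 5.** *Search$(i,b)$ makes $\mathcal O(b)$ requests. Let $1\le t\le h\le2\theta$ be integers, and let $b\ge\beta:=1000(K+\theta\Lambda)/\Delta^2$. If $i$ has at least $h$ unresolved losses with gap at least $\Delta$, then the call raises $k_i$ by more than $h-t$, except with probability*
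$$\left(\frac{100h}{t}\,e^{-b\Delta^2/(64K)}\right)^t .$$

**Lemma 6.** *At most $27\theta$ arms become contenders in phase $\theta$. Over the whole run, there are $\mathcal O(K(L+1)\Lambda/\Delta^2)$ audits of non-winners.*

Call a stage *final* if it is the last stage run in its phase, or if it ends with no awake non-winner. Call it *charged* if no earlier stage of its phase is final.

**Lemma 7.** *The expected sum of the budgets of all charged stages is $\mathcal O(\Phi)$.*

These lemmas are proved in Appendices B–F. We can now state our upper bound.

**Theorem 8.** *For every preference matrix without ties, SPS satisfies $\mathbb E R_T=\mathcal O(\Phi)$.*

*Proof.* Errors contribute $2T\cdot\mathcal O(1/T)=\mathcal O(1)$ to the expected regret. Before the first error, regret has three sources.

- *Comparisons of a winner with a non-winner.* By Lemma 3 there are at most $CK(4\Lambda/\Delta^2+1)\lesssim\Phi$ of these.
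- *Audits of non-winners.* Lemma 6 bounds their number by $\mathcal O(\Phi)$.
- *Requests for a pair of non-winners.* Every request involves an arm that was awake at the start of its stage, so these requests occur only in charged stages. A stage makes $\mathcal O(B)$ requests by Lemmas 4 and 5. Lemma 7 therefore bounds their expected number by $\mathcal O(\Phi)$. ∎

**Remark 9.** If $T$ is unknown, restart SPS with horizons $2^{2^r}$, as SCB does. There are $\mathcal O(\ln\ln T)$ runs, and the logarithms of their horizons sum to $\mathcal O(\ln T)$. For $T\ge16$ the regret is therefore $\mathcal O(K(L+1)\ln T/\Delta^2+\Psi\ln\ln T)$.

### 5.2 The Lower Bound

Call two matrices *similar* if they have the same winners, the same direction on every pair containing a winner, and the same $\Delta$ and $\Delta_{\min}$. Similar matrices have the same $C$, $L$, deficits, $\Psi$ and $\Phi$.

**Theorem 10.** *Let $\mathbf P$ satisfy $K\ge100(L+1)$ and $\Delta\le1/4$. Write $\epsilon=\Delta_{\min}$ and $\kappa=\max\{0,C-L\}$, and let $T\ge(K/\epsilon)^3(L+2)^{14}$. For every algorithm, at least one of the following holds:*

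*(a) On some matrix similar to $\mathbf P$,*
$$\mathbb E R_T=\Omega\left(K\ln T\cdot\min\left\{\frac{L+1}{(\kappa+1)\Delta^2},\frac1{\epsilon^2}\right\}+\Psi\right).$$

*(b) On some $K$-armed matrix whose gaps are all at least $\epsilon$, $\mathbb E R_T>\sqrt T$.*

The term $\Psi$ always matches Theorem 8. The whole bound in (a) is $\Omega(\Phi)$ if $L$ is bounded. It is also $\Omega(\Phi)$ for growing $L$ if $C\le L+1$ and $\epsilon\le\Delta/\sqrt{L+1}$.

**The construction.** Keep the direction of every pair containing a winner. Orient the pairs of non-winners as a regular or nearly regular tournament. The set $V_i$ of non-winners that beat a non-winner $i$ then satisfies
$$|V_i|\ge(K-C-2)/2\ge0.48K.$$

Given sets $Z_i\subset V_i$, call a pair *strong* if it contains a winner or has the form $(i,j)$ with $j\in Z_i$. Let $\mathbf P(Z)$ give gap $\Delta$ to the strong pairs and gap $\epsilon$ to all others. If $|Z_i|=d_i+1$ for every $i\notin W$, then every non-winner has at least $L+1$ strong losses, and $\mathbf P(Z)$ is similar to $\mathbf P$.

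Let $N_{ij}$ count the comparisons of $i$ and $j$ up to time $T$. Let $N_i$ count the comparisons of $i$ with itself or with an arm that beats it in this orientation. No time-step is counted in two different $N_i$, and each comparison involving a non-winner costs at least $0.4$. Hence
$$R_T\ge0.4\sum_{i\notin W}N_i.\tag{1}$$

The next lemma says that the algorithm must gather evidence against every way of turning $i$ into the winner.

**Lemma 11.** *Suppose that (b) fails. Fix any sets $Z$ and any $i\notin W$. Let $J$ consist of all but $\max\{L-1,0\}$ of the arms that beat $i$ in a strong pair. Then, under $\mathbf P(Z)$,*
$$\Pr\Big(\epsilon^2N_i+\Delta^2\sum_{j\in J}N_{ij}\le\frac{\ln T}{1000}\Big)\le\rho:=\tfrac14(L+2)^{-13/4}.$$

*Proof.* Call the event $F$. Obtain $\mathbf Q$ from $\mathbf P(Z)$ by letting $i$ beat every arm of $J\cup(V_i\setminus Z_i)$ with gap $\epsilon$. In $\mathbf Q$, arm $i$ has $\max\{L-1,0\}$ losses and no other arm has fewer losses than before. So $i$ is the unique winner, and every comparison other than $(i,i)$ costs at least $1/K$.

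On $F$ we have $N_i\le\ln T/(1000\epsilon^2)\le T/2$. Since (b) fails, $\Pr_{\mathbf Q}(F)\le2K/\sqrt T$. The entries for $J$ have changed by at most $2\Delta$, and the other changed entries by $2\epsilon$. Lemma 15 therefore gives
$$\Pr\nolimits_{\mathbf P(Z)}(F)^2\le2KT^{-1/2}T^{24/1000}=2KT^{-0.476}.$$
This is at most $\rho^2$, because $T\ge(4K)^3(L+2)^{14}$ and $K\ge100$. ∎

*Proof of Theorem 10.* Suppose that (b) fails. Draw the sets $Z_i$ independently and uniformly, with $|Z_i|=d_i+1$. Fix $i\notin W$. We give two lower bounds on $\mathbb E N_i$.

**The first term.** Fix $Z$. Arm $i$ has $s$ strong losses, where $L+1\le s\le L+\kappa+1$. The sets $J$ in Lemma 11 therefore have size at most $\kappa+2$. Put
$$u_1=\frac{\ln T}{3000}\min\left\{\frac1{\epsilon^2},\frac{L+1}{(\kappa+2)\Delta^2}\right\}.$$
If $N_i\le u_1$, then by Markov's inequality at least half of the sets $J$ satisfy $\sum_{j\in J}N_{ij}\le2u_1|J|/s$. For these sets the event of Lemma 11 occurs. Averaging over $J$ gives $\Pr(N_i\le u_1)\le2\rho\le1/2$, so $\mathbb EN_i\ge u_1/2$.

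**The search cost.** Suppose that $d:=d_i\ge1$, and put
$$u_2=10^{-7}\min\left\{\frac{K\ln(1+d)}{\Delta^2},\frac{\ln T}{\epsilon^2}\right\}.$$
Call $j\in V_i$ *light* if $N_{ij}\le400u_2/K$. A light arm satisfies
$$\Delta^2N_{ij}\le4\cdot10^{-5}\ln(1+d).\tag{2}$$

After drawing $Z$, draw $j$ uniformly from $V_i\setminus Z_i$. Let $\mu$ be the joint law of $Z$, $j$ and a run on $\mathbf P(Z)$. Let $\nu$ be the law when the run uses $Z_i^+=Z_i\cup\{j\}$ in place of $Z_i$. Let $F$ be the event that $N_i\le u_2$ and $j$ is light.

Assume for contradiction that $\mu(N_i\le u_2)\ge0.99$. When $N_i\le u_2$, at most $K/400$ arms of $V_i$ are not light. Under $\mu$, given $Z$, the arm $j$ is independent of the run and uniform on at least $K/4$ arms. Hence $\mu(F)\ge0.98$. Apply Lemma 15 for each $(Z,j)$, using (2), and average by Jensen's inequality. This gives
$$\nu(F)\ge0.96\,(1+d)^{-1/4}.\tag{3}$$

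Under $\nu$, arm $i$ has exactly $L+2$ strong losses, so any three arms of $Z_i^+$ form an admissible set $J$. If $N_i\le u_2$ and these three arms are light, then by (2) the event of Lemma 11 occurs. The probability that this happens for some triple is at most
$$(L+2)^3\rho/6\le(1+d)^{-1/4}/24.$$
Moreover, given the matrix, $j$ is uniform on $Z_i^+$ and independent of the run. Therefore
$$\nu(F)\le\frac2{d+2}+\frac{(1+d)^{-1/4}}{24}\le0.85\,(1+d)^{-1/4}.$$
The last step holds because $2(1+d)^{1/4}/(d+2)$ is decreasing for $d\ge1$ and is below $0.8$ at $d=1$. This contradicts (3), so $\mathbb EN_i\ge u_2/100$.

Summing both bounds over the non-winners and using (1) proves (a) on average over $Z$, and hence for some $Z$. ∎

### 5.3 The Dichotomy

Call an algorithm *polynomially consistent* if there is a constant $a$ such that $\mathbb ER_T\le\sqrt T$ on every matrix whenever $T\ge(K/\Delta_{\min})^a$. The regret bounds of CCB, SCB and SPS all imply this property. For such horizons it rules out alternative (b).

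**Corollary 12.**

1. *If $C\ge L$, then SPS has regret $\mathcal O(K(L+1)(L+\ln T)/\Delta^2)$.*
2. *Let $C<L$, let the hypotheses of Theorem 10 hold, and let $T\ge(K/\Delta_{\min})^a$. Every algorithm that is polynomially consistent with exponent $a$ has regret*
$$\Omega\left(\frac{K\ln T}{\Delta^2}+\min\left\{\frac{K^2}{\Delta^2},\frac{K\ln T}{\Delta_{\min}^2}\right\}\right)$$
*on some similar matrix. For bounded $L$, SPS attains this rate.*
3. *Fix $1\le C<L$. On the matrices with these parameters, no polynomially consistent algorithm has regret at most $f(\Delta)K\ln T+g(\Delta,K)$, for any function $f$ and any $g$ that is $o(K^2)$ for each fixed $\Delta$. Nor does any have regret $\mathcal O(K^{2-\eta}(\ln T/\Delta)^{r})$, for constants $\eta,r>0$.*

*Proof.* If $C\ge L$, then $d_i$ is at most the number of winners that $i$ beats. So $\sum_id_i\le CL$ and $\Psi\le KCL/\Delta^2$, and Part 1 follows from Theorem 8.

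If $C<L$, then $1\le d_i\le L$ for every non-winner. Part 2 follows from Theorems 8 and 10.

For Part 3, suitable matrices exist for all large $K$. Order $C$ arms transitively, let the $w$-th best of them lose to exactly $L-w+1$ of the remaining arms, and complete the matrix as in Section 5.2 with $\Delta=1/4$. Part 2 gives regret at least $c\min\{K^2,K\ln T/\epsilon^2\}$ for a constant $c>0$.

Fix $\epsilon$ with $f(1/4)\epsilon^2<c$, and take $T=\lceil e^{\epsilon^2K}\rceil$. The regret is at least $cK^2$, while the first proposed bound is $(f(1/4)\epsilon^2+o(1))K^2$. To refute the second bound, take $\epsilon=1/K$ and let $T$ be a large fixed power of $K$. The regret is again at least $cK^2$. ∎

The rate in Part 2 is, up to logarithms, the smaller of the bounds of CCB and SCB. So when $C<L$, a learner can match the better of the two bounds, but cannot combine their advantages.

### 5.4 Known Gaps

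Knowing a single number removes the search cost on every matrix.

**Proposition 13.** *Given $T$ and a number $0<\gamma\le\Delta$, one can achieve $\mathbb ER_T=\mathcal O(K(L+1)\ln T/\gamma^2)$.*

*Proof.* Let $n=\lceil5\Lambda/\gamma^2\rceil$ and keep every $y_i=0$. For $\theta=1,2,4,\dots$, do the following:

1. Call Sweep$(n)$, and let $G$ be the resulting set of contenders.
2. Request every pair containing an arm of $G$ $n$ times.
3. While $\min_{i\in G}k_i<\theta$, audit an arm of $G$ attaining the minimum. Skip this step if $G$ is empty.

By Lemma 4 and the count of contenders in Lemma 6, Steps 1 and 2 make $\mathcal O(K\theta n)$ requests. Barring an error, every non-winner in $G$ then has $k_i\ge L+1$. If $\theta\le L$, no such arm is audited. If $\theta>L$, then $W\subset G$ by Lemma 4, so Step 3 audits only winners and never ends.

Summing over $\theta\le\max\{1,2L\}$ bounds the requests. Errors and comparisons of winners with non-winners are bounded as in Theorem 8. ∎

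## 6 Conclusion

We have determined when a Copeland dueling bandit algorithm can both scale linearly in the number of arms and ignore irrelevant near-ties. For bounded $L$, it can do so exactly when there are at least as many winners as each winner has losses. Otherwise a quadratic search cost can be avoided only by paying for the smallest gap or by knowing $\Delta$ in advance. SPS attains the optimal rate in both cases.

Some questions remain. For growing $L$, our bounds on the first term of $\Phi$ need not match when $C-L$ is large or $\Delta_{\min}$ is close to $\Delta$. We do not know whether the factor $\ln\ln T$ in Remark 9 is necessary. Finally, the constants in SPS were chosen to keep the proofs short, and we have not evaluated the algorithm empirically.

# Appendix

## A Background Material

**Hoeffding's inequality.** A sum of $n$ independent variables in $[0,1]$ exceeds its mean by at least $a$ with probability at most $e^{-2a^2/n}$. The same bound holds for the lower tail.

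**The ballot theorem.** Put $m$ items, of which $f<m/2$ are marked, in uniformly random order. The unmarked items are a strict majority in every nonempty prefix with probability $1-2f/m$.

**Lemma 14** ([1]). *In any set of arms, at most $2d+1$ arms lose to at most $d$ arms of that set.*

*Proof.* If there are $n$ such arms, counting the losses among them gives $n(n-1)/2\le nd$. ∎

The next lemma is a standard second-moment change of measure.

**Lemma 15.** *Let $\mathbf P$ and $\mathbf Q$ have entries in $[1/4,3/4]$. Let $F$ be an event determined by the first $T$ time-steps, on which $\sum_{i<j}N_{ij}(p_{ij}-q_{ij})^2\le I$. Then $\Pr_{\mathbf P}(F)^2\le e^{6I}\Pr_{\mathbf Q}(F)$.*

*Proof.* Under $\mathbf Q$, the likelihood ratio of one comparison has second moment
$$1+\frac{(p-q)^2}{q(1-q)}\le e^{6(p-q)^2}.$$
Let $M$ be the likelihood ratio of the whole run. By successive conditioning, $M^2\exp(-6\sum_{i<j}N_{ij}(p_{ij}-q_{ij})^2)$ has expectation at most 1 under $\mathbf Q$. Hence $\mathbb E_{\mathbf Q}[M^2\mathbf 1_F]\le e^{6I}$. Now apply the Cauchy–Schwarz inequality to $\Pr_{\mathbf P}(F)=\mathbb E_{\mathbf Q}[M\mathbf 1_F]$. ∎

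**A coupling.** Attach to every request an independent coin, distributed as the outcome of the corresponding comparison. If the pair is unresolved, the answer to the request is the coin. This has two consequences:

- **C1.** Before the first error, the answers are at least as favorable to the better arm as the coins are.
- **C2.** As long as $j$ is not certified to beat $i$, the answers for $(i,j)$ are no more favorable to $j$ than the coins are.

## B Proof of Lemma 3

We first bound the number of requests, whether or not errors occur. The request counts in Lemmas 4 and 5 are deterministic, so a stage makes $\mathcal O(B)$ requests. A phase with $\theta\ge K$ never ends, so there are $\mathcal O(\ln K)$ phases.

If $B\ge4K^2T$, then Step 4 calls Search with $b\ge KT$ on every arm that remains awake. Such a call requests each unresolved pair of that arm at least $T$ times. So either the phase or the run ends, or all pairs of all awake arms become resolved. In the latter case every awake arm is a contender, and Step 5 audits until time $T$.

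Hence $B<8K^2T$ always, and the run makes $\mathcal O(T^4)$ requests. In particular, SPS cannot loop forever without using a time-step.

By Hoeffding's inequality, an error of the first kind has probability at most $2K^2Te^{-2\Lambda}$. Now consider one round of a poll. By C1 and Hoeffding's inequality:

- If $i$ loses to less than $1/20$ of $S\setminus\{i\}$, a draw can be high only on an event of probability at most $1/20+e^{-8}$.
- If $i$ loses to more than $1/4$ of $S\setminus\{i\}$, a draw can be low only on an event of probability at most $3/4+e^{-8}$.
- If $n\ge25/\Delta_{\min}^2$, a draw can be neither high nor low only on an event of probability at most $e^{-18}$.

These events depend only on the drawn opponent and its coins, so they are independent across draws. The three poll errors require them to occur in at least $1/10$, $4/5$ and $1/10$ of the draws, respectively. Each error therefore has probability at most $e^{-2(0.049)^2\Lambda}\le T^{-9}$ per round. A union bound over $\mathcal O(T^4)$ rounds proves the first claim.

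Before the first error, an arm with more than $N/2+\sqrt{\Lambda N}$ wins has winning probability above $1/2$, and every update of $y_i$ is valid. So winners stay awake once $\theta>L$, which gives Part 1.

If $N>4\Lambda/g^2$, the better arm has at least $N/2+Ng-\sqrt{\Lambda N}>N/2+\sqrt{\Lambda N}$ wins. This gives Part 2.

A poll returns at some $n<50/\Delta_{\min}^2$. Summing over its rounds gives Part 3. ∎

## C Proof of Lemma 4

An arm $i$ is visited only while $k_i<\theta$, and its hits come from distinct arms certified to beat it. So there are at most $K\theta$ hits in total. For each $j$, the misses exceed the hits by at most $12\theta+1$. There are therefore at most $15K\theta$ visits, each making $n$ requests.

Now let $n>4\Lambda/\Delta^2$, and fix a winner $w$. Mark the other winners and the arms that beat $w$. At most $3L$ arms are marked. By Lemma 3, every visit of $w$ to an unmarked arm is a hit.

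**Late phases.** Here $3L<12\theta$, so $w$ is never abandoned. It is therefore certified to beat every unmarked arm that remains awake. If $w$ is awake, it is a contender. Each non-winner $i$ is beaten by at least $L-d_i$ winners, so $k_i\ge L-d_i$ if $i$ remains awake.

**Early phases.** If the list of $w$ has at least $999L$ arms, the ballot theorem shows that $w$ is abandoned with probability at most $6/999$. There are at most $3L$ winners. By Markov's inequality, except with probability $72/999<1/10$, fewer than $L/4$ winners are abandoned on lists this long.

Suppose that this holds and that $|A|\ge1000L$ after the sweep. Then every list had at least $999L$ arms. A non-winner with $d_i\le L/2$ is beaten by at least $L/2$ winners. If it remained awake, it would have been hit by more than $L/4\ge\theta$ of them, which is impossible. ∎

## D Proof of Lemma 5

Let $S_r$ be the set $S$ at the start of round $r$. Since $|S_r|\le K(2/3)^{r-1}$, the call makes $\mathcal O(b)$ requests.

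Put $\eta=e^{-b\Delta^2/(64K)}\le e^{-15}$ and $g_r=\frac\Delta2(1+\frac1r)$. Call $j$ *$r$-good* if $p_{ji}\ge1/2+g_r$, or if $j$ is certified to beat $i$ at the start of round $r$. An $r$-good arm is also $(r+1)$-good. Let $h_r$ be the smaller of $h$ and the number of $r$-good arms in $S_r$. Then $h_1=h$.

Condition on the past at the start of round $r$, and let $\tau=1/2+(g_r+g_{r+1})/2$. We have $g_r-g_{r+1}\ge\Delta/(4r^2)$ and $\lfloor b/K\rfloor\ge b/(2K)$. By Hoeffding's inequality, the frequency with which an arm wins its coins deviates from its mean by $(g_r-g_{r+1})/2$ in a given direction with probability at most $\eta^r$. These deviations are independent across arms.

Designate $h_r$ arms of $S_r$ that are $r$-good. Let $X$ count the designated arms whose observed winning frequency is below $\tau$. An arm that is already certified has frequency 1. By C1, $X$ is therefore dominated by a binomial variable with parameters $h$ and $\eta^r$.

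Let $F$ be the event that at least $|S_r|/4$ arms of $S_r$ with $p_{ji}<1/2+g_{r+1}$ have coin frequency at least $\tau$. Since $|S_r|/4>2\theta\ge h$,
$$\Pr(F)\le2^{|S_r|}\eta^{r|S_r|/4}\le(16\eta^r)^h .$$

Suppose that $F$ fails. If every arm with observed frequency at least $\tau$ is kept, then $h_{r+1}\ge h_r-X$. Otherwise, every kept arm has observed frequency at least $\tau$. By C2, fewer than $|S_r|/4$ of the kept arms then fail to be $(r+1)$-good, so $h_{r+1}=h$. Hence, for any $z\ge1$,
$$\mathbb E\,z^{h_r-h_{r+1}}\le(1+z\eta^r)^h+(16z\eta^r)^h\le(1+17z\eta^r)^h\le e^{17zh\eta^r},$$
where an interrupted round contributes zero.

Let $h'$ be the value of $h_r$ when the loop ends. Multiplying over the rounds gives $\mathbb E\,z^{h-h'}\le e^{34zh\eta}$. Take $z=t/(34h\eta)$. If $z<1$, the claimed bound exceeds 1 and is trivial. Otherwise, Markov's inequality gives
$$\Pr(h'\le h-t)\le(34e\,h\eta/t)^t\le(100h\eta/t)^t .$$

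Finally, each good arm that remains either is already certified or beats $i$ with gap at least $\Delta/2$. Line 3 requests it at least $\lfloor b/(8\theta)\rfloor>16\Lambda/\Delta^2$ times, so it is certified by the end of the call. All these pairs were unresolved when the call began. Hence $k_i$ rises by at least $h'$. ∎

## E Proof of Lemma 6

Suppose that $n$ arms become contenders in a phase. Order them by the time they first do so, and consider a pair in which $i$ precedes $j$. When $i$ becomes a contender, $j$ is awake, because $A$ only shrinks during a phase.

For each $i$, there are at most $12\theta$ later arms $j$ that $i$ is not certified to beat at that time. For each $j$, there are fewer than $\theta$ earlier arms $i$ that were so certified, because $j$ is still awake when it becomes a contender. Hence $n(n-1)/2\le13\theta n$, so $n\le27\theta$. Summing over the phases, only $\mathcal O(L+1)$ arms are ever audited.

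Every leader has $k_i\le L$. Indeed, either $k_i<\theta\le L$, or $\theta>L$ and the winners are awake. A non-winner that is being audited therefore has an unresolved loss with gap at least $\Delta$. That pair has been compared at most $4\Lambda/\Delta^2$ times, and so has the pair that the audit selects. Thus each non-winner is audited at most $K(4\Lambda/\Delta^2+1)$ times. ∎

## F Proof of Lemma 7

We first separate the arms that are cheaper to poll from those that are cheaper to search. We then show that a stage with a large enough budget is likely either to be final or to spend its budget on polls that remove arms permanently.

### F.1 Separating the arms

Let $\sigma(d)=K\ln(1+d)/\Delta^2$. If more than $L+1$ non-winners have $\sigma(d_i)>x$, let $d^*$ be the least integer with $\sigma(d^*)>x$, and set $\bar x=x$. Otherwise, set $d^*=\infty$ and $\bar x=0$. Define
$$H=\{i\notin W:d_i\ge d^*\},\qquad\bar d_i=\min\{d_i,d^*-1\}.$$
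Then
$$x|H|+(L+1)\bar x+\sum_{i\notin W}\sigma(\bar d_i)\lesssim\Phi.\tag{4}$$

To see this for finite $d^*$, note that $|H|>L+1$, that $x=\min\{\sigma(d_i),x\}$ on $H$, and that $\sigma(\bar d_i)\le\min\{\sigma(d_i),x\}$ for all $i$. For infinite $d^*$, the sum exceeds $\sum_i\min\{\sigma(d_i),x\}$ by at most $(L+1)\sigma(L)\le K(L+1)\ln T/\Delta^2$.

### F.2 Useful polls

Call a set $S$ *heavy* if $S\subset H\cup W$ and $|S|\ge50(L+1)$. Call a poll *useful* if its set is heavy and at least $x$ requests remain in its step when it starts. If $H$ is empty, no set is heavy.

By Lemma 14, at most $(|S|+1)/2$ arms of $S$ lose to at most $(|S|-1)/4$ others in $S$. At most $2L+1$ arms of $S$ are winners. So, with conditional probability at least $1/4$, a useful poll draws an arm $i\in H$ that loses to more than $(|S|-1)/4$ arms of $S$.

Unless the phase or the run ends first, this poll returns in Line 2 and sets $y_i>2L+1$. Arm $i$ is then never awake again. Such draws occur at most $|H|+L+1\le2|H|$ times. Hence
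$$\mathbb E[\text{number of useful polls}]\le8|H|.\tag{5}$$

Call a stage *paid* if it starts at least $B/(2x)$ useful polls. We will use the following observation.

> **(∗)** In a completed, unpaid stage with $B\ge\bar x$, each of Steps 2 and 3 contains a moment at which it has no heavy set to poll.

This is immediate if $H$ is empty. Otherwise $B\ge x$, and if (∗) failed, the first $\lfloor B/x\rfloor\ge B/(2x)$ polls of that step would be useful.

In the next two sections we find numbers $r_\theta\ge1$ with the following property.

> **(†)** Given the past, a stage of phase $\theta$ with $B\ge r_\theta$ is neither final nor paid with probability at most $1/5$.

Below, $c$ is a sufficiently large universal constant. In both cases $r_\theta\ge\max\{\bar x,5K\theta\Lambda/\Delta^2\}$, so Lemma 4 and (∗) apply.

### F.3 Late phases

Take
$$r_\theta=c\Big(\frac{K\theta\Lambda}{\Delta^2}+\bar x+\sum_{i\notin W}\sigma(\bar d_i)\Big).$$
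Let $U=\{i\in A:k_i\le L-d^*\}$, which is empty if $d^*=\infty$. This set only shrinks during the phase. After the sweep, Lemma 4 gives $U\subset H\cup W$.

While $|U|\ge200\theta$, the set polled in Step 3 lies in $U$. That set is heavy, because $200\theta\ge50(L+1)$. By (∗), a stage that is neither final nor paid therefore reaches Step 5 with $|U|<200\theta$. Condition on any such state.

For each awake non-winner, let $h_i=\min\{\theta,L\}-k_i$ at the start of Step 5. Outside $U$ we have $h_i\le\bar d_i$, and inside $U$ we have $h_i\le L$.

Awake winners are contenders, so Step 5 calls Search only when no leader is a winner. The searched arm is then a non-winner with $k_i<\min\{\theta,L\}$. For $\theta\le L$, this holds because the arm is awake. For $\theta>L$, it holds because the winners are awake and are not leaders.

Apply Lemma 5 with $t=1$ and with $h$ equal to the current value of $\min\{\theta,L\}-k_i$. The lemma applies because $i$ has at least $L+1-k_i$ unresolved losses with gap at least $\Delta$. A call with $b_i\ge\beta+64\sigma(h_i)$ raises $k_i$ to at least $\min\{\theta,L\}$, except with probability $1/4$. After such a success, $i$ is not searched again in this step.

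Budgets double, while the probability of needing another call falls by a factor of 4. So the budgets proposed for $i$, including a possible last one that is refused, have expected sum $\mathcal O(\beta+\sigma(h_i))$. Only arms with $h_i\ge1$ are searched, and for these $\beta\lesssim\theta\Lambda/\Delta^2+\sigma(h_i)$. The expected sum of all proposed budgets is therefore
$$\lesssim\frac{K\theta\Lambda}{\Delta^2}+\sum_{i\notin W}\sigma(\bar d_i)+\theta\sigma(L).$$
Since $\sigma(L)\le K\Lambda/\Delta^2$, this is at most $r_\theta/5$ for large $c$. Another stage of the phase follows only if the sum exceeds $B$. Markov's inequality gives (†).

### F.4 Early phases

Let
$$m=\min\big\{K,\ 1000L+|\{i\notin W:\bar d_i\ge\lfloor L/2\rfloor\}|\big\},$$
and take
$$r_\theta=c\left(\frac{K\theta\Lambda}{\Delta^2}+\bar x+\beta\Big(m+\frac{L\ln L}{\theta}\Big)\right).$$

The conclusion of Lemma 4 fails with probability at most $1/10$. Suppose that it holds and that the stage is neither final nor paid. We claim that $|A|\le m$ at the start of Step 4. This is clear if $|A|<1000L$ after the sweep. Otherwise every awake non-winner has $d_i>L/2$, and there are two cases:

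- If $d^*\le L/2$, then $A$ is heavy as long as $|A|\ge1000L$. By (∗), Step 2 brings $|A|$ below $1000L$.
- If $d^*>L/2$, then every awake non-winner has $\bar d_i\ge\lfloor L/2\rfloor$, and there are at most $3L$ winners.

Condition on any state with $|A|\le m$ at the start of Step 4. An awake non-winner has at least $L+1-\theta\ge2\theta$ unresolved losses with gap at least $\Delta$. Apply Lemma 5 with $h=2\theta$ and $t=\theta$. For $b\ge\beta$, the arm remains awake after Search$(i,b)$ with probability at most
$$\big(200e^{-b\Delta^2/(64K)}\big)^\theta\le e^{-\theta b/\beta}.$$

Let $Y$ be the sum of $b|A|$ over the rounds $b$ of Step 4 that start with an awake non-winner, where $A$ is taken at the start of the round. If the step ends while a non-winner is awake, then $Y>B$.

Rounds with $b<2\beta$ contribute $\mathcal O(\beta m)$ to $Y$. For $b\ge2\beta$, a given non-winner is awake at the start of round $b$ with probability at most $\phi_b=e^{-\theta b/(2\beta)}$. So round $b$ contributes at most
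$$b\,\big(m\phi_b+C\min\{1,m\phi_b\}\big)$$
in expectation. Put $b_1=4\beta(1+\ln C/\theta)$. For $b>b_1$ we have $C\phi_b\le e^{-b/(4\beta)}$. Summing over powers of two gives
$$\mathbb EY\lesssim\beta m+Cb_1\lesssim\beta\Big(m+\frac{L\ln L}{\theta}\Big).$$
Thus $\Pr(Y>B)\le1/10$ for large $c$. Adding the failure probability of the sweep gives (†).

### F.5 Summing over stages

Fix a phase $\theta$. Let $\pi_s$ be the probability that its stage with budget $2^s$ is run and charged. Let $Q_\theta=\sum_s2^s\pi_s$, which is finite by Appendix B. Let $G_\theta$ be the expected number of useful polls in the phase.

For $2^s\ge r_\theta$, property (†) gives
$$\pi_{s+1}\le\pi_s/5+\Pr(\text{the stage with budget }2^s\text{ is paid}).$$
The budget of a paid stage is at most $2x$ times its number of useful polls. Hence
$$Q_\theta\le4r_\theta+\tfrac25Q_\theta+4xG_\theta,$$
so $Q_\theta\lesssim r_\theta+xG_\theta$. By (4) and (5), $x\sum_\theta G_\theta\lesssim\Phi$. It remains to show that $\sum_\theta r_\theta\lesssim\Phi$.

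The terms $K\theta\Lambda/\Delta^2$ form a geometric series with sum $\mathcal O(\Phi)$. The terms $\bar x$ sum to at most $(L+1)\bar x$. There are at most three late phases, so (4) covers their remaining terms.

If there are early phases, then $L\ge4$ and there are at most $\log_2L$ of them. Since $m\le K$, we have $\beta m\lesssim(Km+K\theta\Lambda)/\Delta^2$. Moreover,
$$\sum_{\theta\text{ early}}\frac{Km}{\Delta^2}\lesssim\frac{KL\ln L}{\Delta^2}+\sum_{i\notin W}\sigma(\bar d_i),\qquad
\sum_{\theta\text{ early}}\frac{\beta L\ln L}{\theta}\lesssim\frac{KL\ln L+\Lambda L\ln^2L}{\Delta^2}.$$
Both are $\mathcal O(\Phi)$, by (4), $\ln L\le\ln T$ and $\ln^2L\lesssim K$. This proves the lemma. ∎
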